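# The Least Measure of a Control Region for Heat Equations with Delay and Exponential Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a space–time region $\mathcal O$ can be if the equation $y_t-\Delta y-ay(t-h)-M*y=\chi_{\mathcal O}u$ on a smooth bounded domain $\Theta$ is to be delay and memory-type null controllable in time $T>h$. Here $a\ne0$ is a constant, $M$ is an exponential polynomial, and the terminal memory kernel is smooth. If $M=0$, the infimum of $|\mathcal O|$ is $h|\Theta|$ for every $T$. If $M\neq0$, it is $|\Theta|\min\{h,(5h-T)_+\}$ for square-integrable histories, and $5h$ becomes $4h$ for histories with any positive Sobolev regularity. We construct an explicit open moving region, of arbitrarily small measure at each time, that controls the equation for every such nonzero kernel exactly when $T>5h$. Without memory, the same region fails for every $T$. The region is dense, and irregularity is unavoidable: the closure of any successful region has measure at least $h|\Theta|$.

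## 1. Introduction

The heat equation can be steered to zero from any nonempty open set in any positive time [8]. A memory term generally destroys this property for fixed control regions. This was shown by Guerrero and Imanuvilov [11], by Halanay and Pandolfi [12], and recently for space-dependent kernels by Souza and Vanlaere [14].

Moving the control removes the obstruction. Chaves-Silva, Rosier and Zuazua [5] proved this for viscoelasticity, and Chaves-Silva, Zhang and Zuazua [6] obtained simultaneous control of the state and the memory. For analytic kernels, Wang, Zhang and Zuazua [15] characterized the measurable sets from which a two-sided observability inequality holds. These works involve no delay. Retarded parabolic equations were studied by Ammar Khodja, Bouzidi, Dupaix and Maniar [4].

Jha and George [13] combined the two effects and introduced delay and memory-type null controllability. They gave a dual characterization and a conditional controllability theorem for moving regions and finite sums of exponentials. We ask how small the region can be in any theorem of this kind.

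Let $\Theta\subset\mathbb R^n$ be a smooth bounded domain, $0<h<T$, and $Q=(0,T)\times\Theta$. Let $\mathcal O\subset Q$ be measurable, with sections $\varpi(t)=\{x:(t,x)\in\mathcal O\}$. Consider

$$
\begin{cases}
y_t-\Delta y-a\,y(t-h)-\displaystyle\int_0^tM(t-t')y(t')\,dt'=\chi_{\mathcal O}u&\text{in }Q,\\
y=0&\text{on }(0,T)\times\partial\Theta,\\
y(0)=y^{\rm in},\qquad y|_{(-h,0)}=\phi .
\end{cases}\tag{1.1}
$$

Throughout, $a\in\mathbb R\setminus\{0\}$ and $\widetilde M\in C^\infty([0,T];\mathbb R)$. The kernel $M$ is a real exponential polynomial, that is, a solution of a linear homogeneous differential equation with constant coefficients.

**Definition 1.1.** Let $0\le s\le\infty$. The set $\mathcal O$ is *$s$-controlling* if, for all $y^{\rm in}\in L^2(\Theta)$ and $\phi\in H^s((-h,0)\times\Theta)$, some $u\in L^2(Q)$ gives

$$
y=0\ \text{ on }[T-h,T],\qquad \int_0^T\widetilde M(T-t)y(t)\,dt=0.\tag{1.2}
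$$

We write $\mathfrak m_s(T)$ for the infimum of $|\mathcal O|$ over all $s$-controlling sets.

For $s=0$ this is the notion of [13], with delay operator $aI$.

**Main contributions.**

*(i)* We compute the least measure exactly (Theorem 3.7):

$$
\frac{\mathfrak m_s(T)}{|\Theta|}=
\begin{cases}
h,&M=0,\ 0\le s\le\infty,\\
\min\{h,(5h-T)_+\},&M\ne0,\ s=0,\\
\min\{h,(4h-T)_+\},&M\ne0,\ 0<s\le\infty.
\end{cases}\tag{1.3}
$$

*(ii)* We construct an open region with $\sup_t|\varpi(t)|$ arbitrarily small, made of one part at rest and one part translating at unit speed. It does not depend on $a$, $M$ or $\widetilde M$. For every $M\neq0$ it is $0$-controlling if and only if $T>5h$. For $M=0$ it fails for every $T$, even for smooth histories (Theorem 3.8). Thus an arbitrarily weak memory can make an uncontrollable delay equation controllable.

*(iii)* This effect requires irregular regions. Every controlling set satisfies $|\overline{\mathcal O}|\ge h|\Theta|$, however large $T$ is (Theorem 2.5).

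To our knowledge, neither an exact value of the least measure nor this beneficial effect of memory on a delayed heat equation has appeared before.

Several ingredients have precedents. The iteration with rapidly oscillating correctors follows the idea of Alberti's Lusin-type theorem for gradients [1]; see [2] for versions on Cantor sets. Complements of Smith–Volterra–Cantor sets were used as control regions, for weakly dissipative equations, by Alphonse and Koenig [3]. Building trajectories by differential operators is in the spirit of the algebraic method of Coron and Lissy [7].

**Organization.** Section 2 proves the lower bounds. Section 3 constructs the controls and proves the main theorems. Section 4 applies them to the test problem of [13], and Section 5 concludes.

## 2. Delay Orbits and Lower Bounds

### 2.1. Notation

Fix a real monic polynomial $P$ with $P(\partial_t)M=0$, taking $P=1$ if $M=0$. The Laplace transform of $M$ is $R/P$, where $R$ is a polynomial that is nonzero when $M\ne0$. Hence

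$$
M*P(\partial_t)\zeta=R(\partial_t)\zeta,\qquad P(\partial_t)(M*y)=R(\partial_t)y.\tag{2.1}
$$

The first identity holds for smooth $\zeta$ vanishing near $t=0$, and the second holds in distributions on $(0,T)$. We can also write $M(t)=\mathbf c\cdot e^{tB}\mathbf b$ with constant vectors $\mathbf b,\mathbf c$ and a matrix $B$ satisfying $P(B)=0$.

Let $\tau y(t)=y(t-h)$ for $t>h$ and $\tau y(t)=0$ for $t<h$. Set

$$
L=\partial_t-\Delta,\qquad \mathcal Ly=Ly-M*y,\qquad \mathcal P=\mathcal L-a\tau .
$$

Then (1.1) reads $\mathcal Py=f_\phi+\chi_{\mathcal O}u$, where $f_\phi(t)=a\phi(t-h)$ for $t<h$ and $f_\phi=0$ afterwards. Unmarked norms are space–time $L^2$ norms, and

$$
X=H^1(0,T;L^2(\Theta))\cap L^2(0,T;H^2\cap H^1_0(\Theta)).
$$

The system has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$. If $y^{\rm in}=0$, Gronwall's inequality and maximal regularity give $\|y\|_X\le C(\|\phi\|+\|u\|)$. We call a solution with $y^{\rm in}=0$ that vanishes on $[T-h,T]$ a *null trajectory*.

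### 2.2. Differentiation on measurable sets

Let $I$ be a bounded open interval and let $F\subset I\times\Theta$ be measurable, with sections $F_x\subset I$. Let $V=\ker S(\partial_t)$ for a nonzero real polynomial $S$. We write $f\equiv g$ if, for a.e. $x$, the function $(f-g)(\cdot,x)$ agrees a.e. on $F_x$ with an element of $V$. For vectors this is understood componentwise.

**Lemma 2.1 (Locality).** *Let $f\in L^2(I\times\Theta)$ and $f\equiv0$.*

*(a) If $f\in H^1(I;L^2(\Theta))$, then $f_t\equiv0$.*

*(b) If $f\in L^2(I;H^2(\Theta))$, then $\Delta f\equiv0$.*

*(c) For each $\gamma>0$ there is $C_\gamma$, independent of $f$, such that $\|f(\cdot,x)\|_{L^\infty(F_x)}\le C_\gamma\|f(\cdot,x)\|_{L^2(I)}$ for a.e. $x$ with $|F_x|\ge\gamma$.*

*Proof.* The gradient of a Sobolev function vanishes a.e. on its zero set [9, Lemma 7.7]. Applied in $t$, this gives (a), since $\partial_tV\subset V$.

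For (b), let $e_1,\dots,e_m$ be a basis of $V$. For $\mathbf t=(t_0,\dots,t_m)$, let $W_f(\mathbf t,x)$ be the determinant with rows

$$
\big(f(t_i,x),e_1(t_i),\dots,e_m(t_i)\big),\qquad 0\le i\le m.
$$

The minor $\det(e_j(t_i))_{1\le i,j\le m}$ is a nonzero analytic function, so it is nonzero a.e. Expanding along the first row and using Fubini's theorem, we see that $f\equiv0$ if and only if $W_f=0$ a.e. on the set $\{(\mathbf t,x):t_0,\dots,t_m\in F_x\}$.

For a.e. $\mathbf t$, the function $W_f(\mathbf t,\cdot)$ belongs to $H^2(\Theta)$ and has Laplacian $W_{\Delta f}(\mathbf t,\cdot)$. Two applications of the zero-set property show that this Laplacian vanishes a.e. where $W_f(\mathbf t,\cdot)$ does. This proves (b).

If (c) failed, there would be $v_k\in V$ and $A_k\subset I$ with $\sup_I|v_k|=1$, $|A_k|\ge\gamma$ and $\|v_k\|_{L^2(A_k)}\to0$. A subsequence converges uniformly to a nonzero $v\in V$. By analyticity, $|\{t\in I:|v(t)|<\delta\}|<\gamma/2$ for some $\delta>0$, which is a contradiction. ∎

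### 2.3. Orbits that miss the control region

For $N\ge1$ put $I_N=(T-h,T)\cap((N-1)h,Nh)$ and

$$
F_N=\{(t,x)\in I_N\times\Theta:\ (t-kh,x)\notin\mathcal O\ \text{ for }0\le k<N\}.
$$

The intervals $I_N-kh$ are pairwise disjoint, so

$$
|\mathcal O|\ge\sum_N\big(|I_N||\Theta|-|F_N|\big),\qquad
\sum_{N\le N_0}|I_N|=\min\{h,((N_0+1)h-T)_+\}.\tag{2.2}
$$

Let $y$ be a null trajectory and put $q(t)=\int_0^te^{(t-t')B}\mathbf b\,y(t')\,dt'$. Then

$$
q_t=Bq+\mathbf by,\qquad M*y=\mathbf c\cdot q,\qquad \|q\|_{H^1(0,T;H^2)}\le C\|y\|_X.
$$

For $t\in I_N$ write $y_k(t)=y(t-kh)$ and $q_k(t)=q(t-kh)$. Thus $y_0=0$, $y_N(t)=\phi(t-Nh)$, and

$$
a\,y_{k+1}=Ly_k-\mathbf c\cdot q_k\quad\text{a.e. on }F_N,\qquad 0\le k<N.\tag{2.3}
$$

**Lemma 2.2 (Three backward steps).** *Let $M\neq0$, $F=F_N$ and $V=\ker P(\partial_t)$. There are a constant matrix $\mathbb B$ and constant vectors $\ell_k$ with the following property. For every null trajectory there is a vector function $Z$ with $\|Z\|_{H^1(I_N;L^2)}\le C\|y\|_X$ such that*

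$$
Z_t\equiv\mathbb BZ,\qquad y_k\equiv\ell_k\cdot Z\quad\text{for }1\le k\le\min\{N,3\}.
$$

*Proof.* Since $y_0=0$, we have $\partial_tq_0=Bq_0$, so $q_0\equiv0$. By (2.3), $y_1\equiv0$. For $N=1$ take $Z=0$.

If $N\ge2$, Lemma 2.1 gives $Ly_1\equiv0$ and $\Delta y_1\equiv0$. Therefore

$$
ay_2\equiv-\mathbf c\cdot q_1,\qquad \partial_tq_1\equiv Bq_1,\qquad \partial_t\Delta q_1\equiv B\Delta q_1 .
$$

For $N=2$ take $Z=q_1$.

If $N\ge3$, Lemma 2.1 also applies to $ay_2+\mathbf c\cdot q_1$. Together with (2.3), it gives

$$
a^2y_3\equiv\mathbf c\cdot(\Delta q_1-Bq_1-aq_2).
$$

Moreover $\partial_tq_2\equiv Bq_2-a^{-1}(\mathbf c\cdot q_1)\mathbf b$. Take $Z=(q_1,\Delta q_1,q_2)$. ∎

A fourth step would require two more spatial derivatives of $\Delta q_1$. Section 3 shows that this limitation is real.

**Proposition 2.3 (Smooth histories).** *Let $\mathcal O$ be $\infty$-controlling. Then:*

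*(a) $|F_N|=0$ for $N\le3$.*

*(b) If $M=0$, then $|F_N|=0$ for every $N$.*

*(c) No $F_N$ contains a product $I'\times E$ with $I'$ a nonempty open interval and $|E|>0$.*

*Proof.* In each case, suppose otherwise. Choose a compact subset $F'$ of positive measure in $F_N$, or in $I'\times E$ for (c). Given $\nu\in\mathbb R$, choose $\phi\in C_c^\infty((-h,0)\times\Theta)$ such that $y_N=e^{\nu t}$ near $F'$. Take a null trajectory with this history.

For (b), Lemma 2.1 with $V=\{0\}$ and (2.3) give $y_k=0$ a.e. on $F_N$ for all $k\le N$. This is false for $k=N$.

For (a) we may now assume $M\ne0$. Since $y_N$ is smooth, Lemmas 2.1(a) and 2.2 give inductively $\partial_t^py_N\equiv\ell_N\cdot\mathbb B^pZ$ for all $p$. Thus $S(\partial_t)y_N\equiv0$, where $S$ is the characteristic polynomial of $\mathbb B$. So $S(\nu)e^{\nu t}$ agrees with an element of $\ker P(\partial_t)$ on a set of positive measure. By analyticity $S(\nu)P(\nu)=0$, which cannot hold for every $\nu$.

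For (c), work on $I'\times E$ and put $V_k=\ker P(\partial_t)^k$. Suppose $y_k(\cdot,x)\in V_k$ on $I'$ for a.e. $x\in E$, as holds for $k=0$. Then $\mathbf c\cdot q_k(\cdot,x)\in V_{k+1}$ by (2.1), and $Ly_k(\cdot,x)\in V_k$ by Lemma 2.1. Hence $y_{k+1}(\cdot,x)\in V_{k+1}$. At $k=N$ this gives $P(\nu)=0$ for every $\nu$, again a contradiction. ∎

Square-integrable histories need one more step. For a point $(t_0,x_0)$ put

$$
K_r=\{|t-t_0|<r^2,\ |x-x_0|<r\},\qquad K_r^+=K_r\cap\{t>t_0\}.
$$

**Lemma 2.4 (Concentrating histories).** *Let $M\ne0$, $N\ge4$, $\gamma>0$, and*

$$
\mathcal F=\{(t-3h,x):(t,x)\in F_N,\ |(F_N)_x|\ge\gamma\}.
$$

*Suppose that, at some point $(t_0,x_0)\in(0,h]\times\Theta$,*

$$
|K_r\cap\mathcal O|+|K_r^+\setminus\mathcal F|=o(r^{n+2})\qquad(r\to0).\tag{2.4}
$$

*Then $\mathcal O$ is not $0$-controlling.*

*Proof.* **Step 1: A bound on $\mathcal F$.** For a null trajectory, Lemmas 2.1(a) and 2.2 give $\partial_ty_3-\ell_3\cdot\mathbb BZ\equiv0$. By Lemma 2.1(c),

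$$
|\partial_ty_3(t,x)|\le C\big(\|\partial_ty_3(\cdot,x)\|_{L^2(I_N)}+\|Z(\cdot,x)\|_{H^1(I_N)}\big)
$$

for a.e. $(t,x)\in F_N$ with $|(F_N)_x|\ge\gamma$. Consequently

$$
\|\chi_{\mathcal F}\,y_t\|_{L^\infty(0,T;L^2)}\le C\|y\|_X.\tag{2.5}
$$

**Step 2: Rescaling.** Suppose that $\mathcal O$ is $0$-controlling. The pairs $(\phi,u)$ producing null trajectories form a closed subspace, which projects onto the space of $L^2$ histories. By the open mapping theorem, each $\phi$ has a null trajectory with $\|u\|+\|y\|_X\le C\|\phi\|$.

Extend functions on $Q$ by zero, and define the $L^2$ isometry

$$
U_rf(t,x)=r^{(n+2)/2}f(t_0+r^2t,x_0+rx).
$$

Fix a nonzero $\Phi\ge0$ in $C_c^\infty((-1,0)\times\{|x|<1\})$. For small $r$ there is a history $\phi^r$ with $U_rf_{\phi^r}=\Phi$. Choose corresponding $u^r$ and $y^r$ bounded in $L^2(Q)$ and $X$, respectively. Along a sequence $r\to0$, the functions $W_r=U_r(\partial_ty^r)$ converge weakly to some $W\in L^2(\mathbb R^{1+n})$.

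If $f^r$ is bounded in $L^\infty(0,T;L^2)$, then $U_rf^r\to0$ in $L^2_{\rm loc}$. This applies to $a\tau y^r+M*y^r$ and, by (2.5), to $\chi_{\mathcal F}\partial_ty^r$. By (2.4) and the Cauchy–Schwarz inequality, $U_r(\chi_{\mathcal O}u^r)\to0$ in distributions. For the same reason, $U_r((1-\chi_{\mathcal F})\partial_ty^r)\to0$ in distributions on $\{t>0\}$.

On the rescaled copies of $Q$, which exhaust $\mathbb R^{1+n}$, we have $LW_r=\partial_tU_r(Ly^r)$. Passing to the limit gives

$$
LW=\partial_t\Phi\ \text{ in }\mathbb R^{1+n},\qquad W=0\ \text{ for }t>0.
$$

**Step 3: Contradiction.** The Fourier transform shows that $L$ is injective on $L^2(\mathbb R^{1+n})$. Hence $W=\partial_t(\Gamma*\Phi)$, where $\Gamma$ is the heat kernel and the convolution is in space and time. For $t>0$ the function $\Gamma*\Phi$ is positive and tends to zero as $t\to\infty$. Its time derivative therefore cannot vanish identically there. ∎

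**Theorem 2.5 (Lower bounds).** *Let $\mathcal O$ be $s$-controlling, $0\le s\le\infty$. Then $|\mathcal O|/|\Theta|$ is at least the right-hand side of (1.3), and $|\overline{\mathcal O}|\ge h|\Theta|$. If $s=0$, then $|F_N|=0$ for all $N\le4$.*

*Proof.* Every $s$-controlling set is $\infty$-controlling, so Proposition 2.3 applies.

Let $s=0$ and $M\neq0$, and suppose $|F_4|>0$. For small $\gamma$, the set $\mathcal F$ of Lemma 2.4 with $N=4$ has positive measure. It lies in $(0,h)\times\Theta$ and is disjoint from $\mathcal O$. Lebesgue's density theorem for parabolic cylinders gives a point satisfying (2.4), a contradiction. The bounds on $|\mathcal O|$ now follow from (2.2).

Finally, $\overline{\mathcal O}\cap Q$ is also controlling, and its sets $F_N$ are open. They are empty by Proposition 2.3(c), so (2.2) gives $|\overline{\mathcal O}|\ge h|\Theta|$. ∎

## 3. Null Controllability from Moving Regions of Small Measure

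### 3.1. The control region

Fix an integer $i_0\ge3$ and put

$$
G_i=\{2^{-i}h(k+\xi):k\in\mathbb Z,\ 0<\xi<i^{-2}\},\qquad G=\bigcup_{i\ge i_0}G_i .
$$

The set $G\subset\mathbb R$ is open, dense and $h$-periodic, and $|G\cap(0,h)|\le h/(i_0-1)$. In $\mathbb R^{1+n}$ define

$$
\mathcal O_{\rm fix}=\{x_1\in G\},\qquad \mathcal O_{\rm mov}=\{x_1-t\in G\},\qquad
\mathcal O_*=Q\cap(\mathcal O_{\rm fix}\cup\mathcal O_{\rm mov}).\tag{3.1}
$$

The sections of $\mathcal O_*$ satisfy $|\varpi_*(t)|\le C(\Theta,h)/i_0$.

The idea of the construction is as follows. The moving part visits each point on a dense set of times, and the memory carries its action across the remaining times. This is cheap at high spatial frequency $k$: two delay steps damp a source by $k^{-4}$, whereas acting through the memory costs only $k^2$. The fixed part converts a given source into one of very high frequency.

Let $\rho_i\ge0$ be a rescaled smooth bump with period $2^{-i}h$, mean one, support in $G_i$, and $\|\rho_i^{(p)}\|_\infty\le C_p\,i^2(2^ii^2)^p$. Let $\theta_i$ be the periodic solution of mean zero of $\theta_i^{(4)}=1-\rho_i$. The integral of $|1-\rho_i|$ over a period is at most $2^{1-i}h$. Hence

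$$
\|\theta_i^{(p)}\|_\infty\le C2^{-i}\quad(0\le p\le3),\qquad
\|\theta_i^{(4)}\|_\infty\le Ci^2,\qquad \theta_i^{(4)}=1\ \text{ outside }G_i.\tag{3.2}
$$

**Lemma 3.1 (Moment correction).** *Let $e_1,\dots,e_m$ be continuous and linearly independent on a bounded open interval $J$. There are $\beta_1,\dots,\beta_m\in C_c^\infty(\mathcal O_{\rm mov}\cap(J\times\mathbb R^n))$ such that $\int_J\beta_k(t,x)e_l(t)\,dt=\delta_{kl}$ for all $x\in\overline\Theta$.*

*Proof.* For fixed $x$, the time section of $\mathcal O_{\rm mov}$ is open and dense in $J$. The $e_l$ remain independent on it, so it carries a biorthogonal family of test functions of $t$. Their supports are compact, so the same family works near $x$. Glue finitely many such families by a partition of unity in $x$. ∎

Given a nonzero real polynomial $S$, apply the lemma to a basis of $\ker S(-\partial_t)$ and set

$$
\Pi_Sf=f-\sum_k\beta_k\int_Jf(t,\cdot)e_k(t)\,dt .
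$$

This operator is bounded on $L^2$ and on every $C^p$. Moreover $\Pi_Sf=f$ outside $\mathcal O_{\rm mov}$, and $\Pi_Sf(\cdot,x)$ is orthogonal to $\ker S(-\partial_t)$. For $f\in C_c^\infty(J\times\Theta)$ it follows that

$$
\Pi_Sf=S(\partial_t)\zeta,\qquad \zeta\in C_c^\infty(J\times\Theta),\qquad\|\zeta\|_{C^p}\le C_p\|f\|_{C^p}.\tag{3.3}
$$

Indeed, solve this ordinary differential equation with zero data at the left end of $J$. By variation of constants and the orthogonality, $\zeta$ also vanishes near the right end.

### 3.2. Cancellation of a source term

Let $\mathcal Y$ be the closed subspace of $X$ consisting of the functions with $y(0)=0$ and

$$
y=0\ \text{ on }[T-h,T],\qquad \int_0^Ty(t)e(t)\,dt=0\quad\text{for all }e\in\ker P(-\partial_t).\tag{3.4}
$$

In this subsection $M\ne0$, $T>3h$, $J=(0,T-3h)$ and $D=J\times\Theta$. Functions on $D$ are extended by zero to $Q$. We abbreviate $P(\partial_t)$ and $R(\partial_t)$ to $P$ and $R$.

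**Lemma 3.2 (Exact trajectories).** *Let $\zeta\in C_c^\infty(D)$, and suppose that $v=P^3\zeta$ is supported in $\mathcal O_{\rm mov}$. Put*

$$
w=M*v,\qquad y=(\mathcal L+a\tau)w-a^2\tau^2v .
$$

*Then $w,\mathcal L^2w\in C_c^\infty(D)$, $y\in\mathcal Y$, and $\mathcal Py=\mathcal L^2w$ in $Q\setminus\mathcal O_{\rm mov}$.*

*Proof.* All the operators involved commute on smooth functions vanishing near $t=0$. By (2.1),

$$
w=RP^2\zeta,\qquad \mathcal Lw=(LP-R)RP\zeta,\qquad \mathcal L^2w=(LP-R)^2R\zeta .
$$

Thus $y=P\zeta_1$ with $\zeta_1\in C_c^\infty((0,T-h)\times\Theta)$, and so $y\in\mathcal Y$. Since $\mathcal Pv=(L-a\tau)v-w$,

$$
\mathcal Py=(\mathcal L^2-a^2\tau^2)w-a^2\tau^2\big((L-a\tau)v-w\big)=\mathcal L^2w-a^2\tau^2(L-a\tau)v .
$$

The last term is supported in $\mathcal O_{\rm mov}$, because that set is $h$-periodic in time. ∎

**Lemma 3.3 (One approximation step).** *Let $0<s<1/2$. There are $A\ge2$ and $C$ with the following property. If $\Lambda\ge2$ and $\|f\|_{H^s(D)}\le\Lambda$, then there are $y\in\mathcal Y$ and $\tilde f\in H^s(D)$ such that $\mathcal Py=f-\tilde f$ in $Q\setminus\mathcal O_*$ and*

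$$
\|y\|_X\le C(\log\Lambda)^2(\|f\|+\Lambda^{-1}),\qquad
\|\tilde f\|\le\Lambda^{-1},\qquad\|\tilde f\|_{H^s(D)}\le\Lambda^A .
$$

*Proof.* Call a smooth function depending on $(f,\Lambda)$ *moderate* if, for each $p$, its $C^p(\overline Q)$ norm is at most $\Lambda^{c_p}$, with $c_p$ independent of $f$ and $\Lambda$. Constant factors can be absorbed in $c_p$ because $\Lambda\geq2$.

**Step 1: Smoothing.** Set $f$ to zero within distance $2\delta$ of $\partial D$, and mollify at scale $\delta$. The result $f_1\in C_c^\infty(D)$ satisfies

$$
\|f-f_1\|\le C\delta^s\|f\|_{H^s},\qquad \|f_1\|_{C^p}\le C_p\delta^{-p-(n+1)/2}\|f\| .
$$

Here we use Hardy's inequality and the boundedness of extension by zero in $H^s$, both valid on Lipschitz domains for $s<1/2$ [10, §1.4]. Take $\delta$ to be a small multiple of $\Lambda^{-2/s}$. Then $f_1$ is moderate and $\|f-f_1\|\le1/(3\Lambda)$.

Since $R\neq0$, (3.3) gives $f_2:=\Pi_{RP^2}f_1=RP^2\zeta_0$ with $\zeta_0\in C_c^\infty(D)$ moderate. Put $\eta_0=P^3\zeta_0$. Then

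$$
M*\eta_0=f_2,\qquad f_2=f_1\ \text{ outside }\mathcal O_{\rm mov},\qquad\|f_2\|\le C\|f_1\| .
$$

**Step 2: The moving part.** For $i\ge i_0$ set

$$
\eta=\Pi_{P^3}\big(\rho_i(x_1-t)\eta_0\big),\qquad g=M*\eta .
$$

Then $\eta$ is supported in $\mathcal O_{\rm mov}$, and $\eta=P^3\zeta$ for some $\zeta\in C_c^\infty(D)$. In particular $g\in C_c^\infty(D)$.

We have $\rho_i(x_1-t)-1=\partial_t[\theta_i^{(3)}(x_1-t)]$. Integration by parts and (3.2) give, for $\kappa\in C^1([0,T])$,

$$
\Big|\int_0^t\kappa(t')\big(\rho_i(x_1-t')-1\big)\eta_0(t',x)\,dt'\Big|\le C2^{-i}\|\kappa\|_{C^1}\|\eta_0\|_{C^1}.
$$

Apply this first to $\kappa=M(t-\cdot)$. Then apply it to the basis of $\ker P(-\partial_t)^3$, to which $\eta_0$ is orthogonal, to bound the terms subtracted by $\Pi_{P^3}$. We obtain $\|g-f_2\|_\infty\le C2^{-i}\|\eta_0\|_{C^1}$.

Choose $i=i_0+\lceil A_1\log_2\Lambda\rceil$, with $A_1$ a large constant. Then $\eta$ and $g$ are moderate, and

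$$
\|g-f_2\|\le 1/(3\Lambda),\qquad \|g\|\le C(\|f\|+\Lambda^{-1}).
$$

**Step 3: The fixed part.** For $j\ge i_0$ write $\theta=\theta_j(x_1)$, and apply Lemma 3.2 to $v=\theta\eta=P^3(\theta\zeta)$. Then $w=\theta g$ and

$$
\mathcal Lw=\theta\,\mathcal Lg-2\theta'\partial_{x_1}g-\theta''g,\qquad
y=\mathcal Lw+a\theta\,\tau g-a^2\theta\,\tau^2\eta .
$$

Call a *remainder* any finite sum of products of $\theta^{(p)}$, $p\le3$, with moderate functions independent of $j$. By Leibniz's rule,

$$
\mathcal L^2w=\theta^{(4)}g+\mathcal E,
$$

where $\mathcal E\in C_c^\infty(D)$ is a remainder. Likewise, $\partial_{x_1}^2y+\theta^{(4)}g$ is a remainder. So are $y$, $y_t$, and all other spatial derivatives of $y$ of order at most two.

By (3.2), these finitely many remainders have norm at most $2^{-j}\Lambda^{c}$ for a fixed $c$. Choose $j=i_0+\lceil A_2\log_2\Lambda\rceil$, with $A_2$ so large that this is at most $1/(3\Lambda)$. Then

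$$
\|y\|_X\le Cj^2\|g\|+C\Lambda^{-1},
$$

which gives the required bound on $y$.

Finally put $\tilde f=(f-f_1)+(f_2-g)-\mathcal E$. Then $\|\tilde f\|\le\Lambda^{-1}$. The $C^1$ norm of $\tilde f-f$ is bounded by a fixed power of $\Lambda$, so $\|\tilde f\|_{H^s}\le\Lambda^A$ for a suitable $A$. Outside $\mathcal O_*$ we have $\theta^{(4)}=1$ and $f_1=f_2$. Hence $\mathcal Py=g+\mathcal E=f-\tilde f$ there. ∎

**Proposition 3.4 (Exact cancellation).** *Let $M\ne0$, $T>3h$ and $0<s<1/2$. For every $f\in H^s(D)$ there is $y\in\mathcal Y$ such that $\mathcal Py=f$ a.e. in $Q\setminus\mathcal O_*$ and $\|y\|_X\le C\|f\|_{H^s(D)}$.*

*Proof.* By homogeneity, assume $\|f\|_{H^s}=1$. Fix $\Lambda_0\ge2$, and put $\Lambda_m=\Lambda_0^{A^m}$ for $m\ge0$ and $\Lambda_{-1}=1$. Starting from $f^{(0)}=f$, apply Lemma 3.3 to $(f^{(m)},\Lambda_m)$. Denote the resulting functions by $y^{(m)}$ and $f^{(m+1)}$. Inductively,

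$$
\|f^{(m)}\|_{H^s}\le\Lambda_m,\qquad \|f^{(m)}\|\le\Lambda_{m-1}^{-1}.
$$

Therefore

$$
\sum_{m\ge0}\|y^{(m)}\|_X\le C(\log\Lambda_0)^2\sum_{m\ge0}\frac{A^{2m}}{\Lambda_{m-1}}\le C(\log\Lambda_0)^2.\tag{3.5}
$$

Thus $y=\sum_m y^{(m)}$ belongs to $\mathcal Y$. The operator $\mathcal P:X\to L^2(Q)$ is bounded, and outside $\mathcal O_*$ the series $\sum_m\mathcal Py^{(m)}$ telescopes to $f$. ∎

### 3.3. The initial data and the terminal functional

We now allow any $T>h$, and also $M=0$.

**Lemma 3.5 (Initial layer).** *Let $0\le\sigma\le h$ and $\sigma<\sigma'<T-h$. For all $L^2$ data $(y^{\rm in},\phi)$ there are $\hat y\in C([0,T];L^2)\cap L^2(0,T;H_0^1)$ and $f^\sharp\in H^{1/4}(Q)$ such that:*

*(a) $\hat y(0)=y^{\rm in}$, $L\hat y\in L^2(Q)$, and $\hat y$ satisfies (3.4).*

*(b) $\int_0^T\hat y(t)e(t)\,dt\in H^2\cap H_0^1(\Theta)$ for every bounded measurable $e$.*

*(c) $\mathcal P\hat y=\chi_{\{t<\sigma\}}f_\phi-f^\sharp$ outside $\mathcal O_{\rm mov}$, and $f^\sharp=0$ for $t>h+\sigma'$.*

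*All these quantities depend linearly and boundedly on the data.*

*Proof.* Let $z$ solve $Lz=\chi_{\{t<\sigma\}}f_\phi$ with $z(0)=y^{\rm in}$ and Dirichlet boundary conditions. Then $z-e^{t\Delta}y^{\rm in}\in X$. For $\lambda>0$ we have $\lambda\int_0^Te^{-\lambda t}|e(t)|\,dt\le\|e\|_\infty$. Hence the spectral theorem gives (b) for $z$.

Let $\kappa$ be smooth, equal to one on $[0,\sigma]$ and to zero on $[\sigma',T]$. Set $\hat y=\Pi_P(\kappa z)$, using $J=(0,\sigma')$. The terms subtracted by $\Pi_P$ belong to $X$, vanish near $t=0$, and are supported in $\mathcal O_{\rm mov}$. This proves (a), (b), and the equation in (c) with

$$
f^\sharp=-\kappa'z+a\tau\hat y+M*\hat y .
$$

Since $M(t-\cdot)\in\ker P(-\partial_t)$, the last term vanishes for $t\ge\sigma'$. Thus $f^\sharp=0$ for $t>h+\sigma'$.

Both $z$ and $\hat y$ lie in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})\subset H^{1/2}(Q)$. The shift $\tau$ is bounded on $H^{1/4}(Q)$, and $M*\hat y\in H^1(Q)$. Hence $f^\sharp\in H^{1/4}(Q)$. ∎

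**Lemma 3.6 (Terminal functional).** *Let $\mathcal O\supset\mathcal O_*$, and let $\hat y$ be as in Lemma 3.5. Suppose that some $y\in\hat y+\mathcal Y$ satisfies $\mathcal Py=f_\phi$ a.e. outside $\mathcal O$. Then there is a control for the data $(y^{\rm in},\phi)$ whose trajectory satisfies (1.2) and (3.4).*

*Proof.* Put

$$
\mu=\int_0^T\widetilde M(T-t)y(t)\,dt\in H^2\cap H_0^1(\Theta),\qquad e=P(-\partial_t)\big[\widetilde M(T-\cdot)\big].
$$

If $e=0$ on $(0,T-h)$, then $\mu=0$ by (3.4).

Otherwise, let $\beta$ be given by Lemma 3.1 for the single function $e$ on $(0,T-h)$. Subtract $\mu P(\partial_t)\beta\in\mathcal Y$ from $y$. Integration by parts shows that the terminal functional becomes zero. By (2.1) and periodicity, $\mathcal Py$ changes only in $\mathcal O_{\rm mov}$.

In either case take $u=\mathcal Py-f_\phi\in L^2(Q)$. ∎

By (3.4), the memory term of this trajectory vanishes for all $t\geq T-h$. The system therefore stays at rest once the control is switched off at time $T$.

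### 3.4. The least measure and the minimal time

**Theorem 3.7 (Least measure).** *Let $a\ne0$ and $T>h$, let $M$ be a real exponential polynomial, and let $\widetilde M$ be smooth. Then (1.3) holds. The infimum is unchanged if only open sets are allowed.*

*Proof.* The lower bounds are in Theorem 2.5. For the upper bounds, let $\varepsilon>0$ be small and choose $i_0$ so that $|\mathcal O_*|<\varepsilon$. We take $\mathcal O=\mathcal O_*\cup(I\times\Theta)$, where $I$ is an open interval, possibly empty. In each case we verify the hypothesis of Lemma 3.6.

**Case 1: any $M$, $s$ and $T$.** Take $\sigma=0$, $\sigma'=\varepsilon$, $y=\hat y$ and $I=(0,h+\varepsilon)$. Both $f_\phi$ and $f^\sharp$ vanish a.e. outside $I\times\Theta$.

**Case 2: $M\ne0$, $s=0$, $T>4h$.** Take $\sigma=\min\{h,T-4h-\varepsilon\}$ and $\sigma'=T-4h$. Then $f^\sharp$ vanishes outside $D$. Add to $\hat y$ the element of $\mathcal Y$ that Proposition 3.4 assigns to $f^\sharp$. The sum satisfies $\mathcal Py=\chi_{\{t<\sigma\}}f_\phi$ outside $\mathcal O_*$. Thus $I=(\sigma,h)$ suffices, and $|I|=(5h-T+\varepsilon)_+$.

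**Case 3: $M\ne0$, $s>0$, $T>3h$.** We may assume $s\le1/4$. Take $\sigma=0$ and $\sigma'=\varepsilon$. Apply Proposition 3.4 to $(f_\phi+f^\sharp)|_D\in H^s(D)$, and add the result to $\hat y$. Outside $\mathcal O_*$, the sum satisfies $\mathcal Py=f_\phi$ both for $t<T-3h$ and for $t>h+\varepsilon$. Thus $I=(T-3h,h+\varepsilon)$ suffices, and $|I|=(4h-T+\varepsilon)_+$.

Letting $\varepsilon\to0$ completes the proof. ∎

**Theorem 3.8 (Memory restores controllability).** *Keep the assumptions of Theorem 3.7. Let $0<\varepsilon<|\Theta|$, and choose $i_0$ in (3.1) so that $|\varpi_*(t)|\le\varepsilon$ for all $t$.*

*(a) If $M\ne0$, then $\mathcal O_*$ is $0$-controlling if and only if $T>5h$.*

*(b) If $M\ne0$ and $s>0$, then $\mathcal O_*$ is $s$-controlling for $T>4h$, and is not for $T<4h$.*

*(c) If $M=0$, then $\mathcal O_*$ is not $s$-controlling for any $s$ or $T$.*

*Proof.* The positive statements are Cases 2 and 3 above, where $I$ can now be taken empty.

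By periodicity, $F_N=(I_N\times\Theta)\setminus\mathcal O_*$. This set has positive measure whenever $I_N\ne\emptyset$. Proposition 2.3 and Theorem 2.5 then give all the negative statements, except (a) at $T=5h$.

Let $T=5h$, and apply Lemma 2.4 with $N=5$ and $\gamma=h/2$. Every nonempty time section of $F_5$ has measure $h-|G\cap(0,h)|\ge h/2$. Hence

$$
\mathcal F=((h,2h)\times\Theta)\setminus\mathcal O_* .
$$

Take $t_0=h$. Since $\varepsilon<|\Theta|$, there is $x_0\in\Theta$ whose first coordinate is a density point of $\mathbb R\setminus G$. For $(t,x)\in K_r$ with $r\le1$, both $x_1$ and $x_1-t+h$ lie within $2r$ of that coordinate. Thus $|K_r\cap\mathcal O_*|=o(r^{n+2})$, and (2.4) holds. ∎

**Remark 3.9 (Weak memory).** Fix $M\ne0$ and $T>5h$, and replace $M$ by $\alpha M$ with $0<|\alpha|\le1/2$. This leaves $P$ unchanged and replaces $R$ by $\alpha R$. The only factor $\alpha^{-1}$ in the construction occurs in $\zeta_0$, in Step 1 of Lemma 3.3. That lemma therefore holds uniformly in $\alpha$ for $\Lambda\ge1/|\alpha|$. Taking $\Lambda_0=1/|\alpha|$ in (3.5) gives controls acting in $\mathcal O_*$ with

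$$
\|u\|\le C\log^2(1/|\alpha|)\,\big(\|y^{\rm in}\|_{L^2(\Theta)}+\|\phi\|\big).
$$

Controllability is lost at $\alpha=0$, yet the cost grows at most like the square of a logarithm.

## 4. Application to a Test Problem

The computations in [13, §4] use

$$
\Theta=(0,\pi),\qquad a=1,\qquad h=0.1,\qquad T=1,\qquad \widetilde M(t)=e^{-t},
$$

and $M(t)=-e^{-t}$ in our sign convention. Since $T=10h$, Theorem 3.7 gives $\mathfrak m_0(1)=0$. If the memory term is deleted, the value becomes $\pi/10$.

Two regions are tested there: the moving window $(\pi t/2,\pi(1+t)/2)$ and the fixed window $(0.2\pi,0.7\pi)$. Each has space–time measure $\pi/2$. For both,

$$
F_{10}\supset(0.95,1)\times(0,\pi/40).
$$

By Proposition 2.3(c), neither is controlling, even for smooth histories. This is compatible with the small residuals reported for the discretized problem, but exact controllability of the continuous problem fails from both windows. It holds from the arbitrarily small region (3.1).

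**Remark 4.1.** We have not used the controllability theorem of [13], whose auxiliary hypotheses cannot all hold. Its compactness–uniqueness lemma and the following corollary together imply

$$
\|w(T)\|_{L^2(\Theta)}^2\le C\iint_{\mathcal O}|w|^2
$$

for every backward adjoint solution $w$. Take $w(T)$ to be a normalized Dirichlet eigenfunction with eigenvalue $\lambda$, and set the other terminal data to zero. Then $\|w\|\le C\lambda^{-1/2}$, so the inequality fails as $\lambda\to\infty$.

## 5. Conclusion

For a nonzero constant delay coefficient and an exponential-polynomial kernel, formula (1.3) gives the exact limit on the size of the control region. Without memory, or for regions whose boundary has measure zero, a measure of at least $h|\Theta|$ is needed in every control time. With any nonzero kernel of this class, open regions of arbitrarily small measure suffice for all square-integrable data after five delay intervals, and not earlier.

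We leave open the endpoint $T=4h$ in Theorem 3.8(b), the least measure for other kernels, and the case of non-scalar delay operators.

## References

[1] G. Alberti, A Lusin type theorem for gradients, *J. Funct. Anal.* 100 (1991), 110–118.

[2] G. Alberti, A. Massaccesi, A. Merlo, Frobenius theorem and fine structure of tangency sets to non-involutive distributions, arXiv:2506.03715.

[3] P. Alphonse, A. Koenig, Null-controllability for weakly dissipative heat-like equations, arXiv:2212.14586.

[4] F. Ammar Khodja, C. Bouzidi, C. Dupaix, L. Maniar, Null controllability of retarded parabolic equations, *Math. Control Relat. Fields* 4 (2014), 1–15.

[5] F. W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, *J. Math. Pures Appl.* 101 (2014), 198–222.

[6] F. W. Chaves-Silva, X. Zhang, E. Zuazua, Controllability of evolution equations with memory, *SIAM J. Control Optim.* 55 (2017), 2437–2459.

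[7] J.-M. Coron, P. Lissy, Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components, *Invent. Math.* 198 (2014), 833–880.

[8] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[9] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[11] S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, *ESAIM Control Optim. Calc. Var.* 19 (2013), 288–300.

[12] A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with memory, *Systems Control Lett.* 61 (2012), 999–1002.

[13] D. P. Jha, R. K. George, Observability and null controllability for parabolic systems with delay and memory, arXiv:2506.22221.

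[14] D. A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.

[15] G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with time-dependent analytic memory, *Arch. Ration. Mech. Anal.* 248 (2024), 115.
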